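\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\|#1\|}

\title{Support Recovery for Clustered Positive Spikes:\\
A Short Proof in Moment Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery by the BLASSO of $N$ positive Dirac masses on $\RR$ or $\TT$
whose mutual distances are of order $t$. Under a non-degeneracy condition on the kernel,
Denoyelle, Duval and Peyr\'e proved that the solution is unique, has exactly $N$ spikes
and depends smoothly on the noise $w$ and the regularization parameter $\lambda$, as soon
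as $\norm{w}/\lambda$ and $\lambda/t^{2N-1}$ are small. We give a short and self-contained
proof of their theorem, with the same hypotheses and conclusions. The unknown spikes are
parametrized by their first $2N$ moments, measured in units of $t^{2N-1}$. In these
coordinates the energy is, up to $O(t)$ in $C^2$ norm, a strongly convex quadratic
function that does not depend on $t$.
\end{abstract}

\section{Introduction}

\subsection{Clustered Spikes and the BLASSO}

An imaging device blurs point sources, and sources that are much closer than the width of
the blur produce almost the same observation as a single one. A basic question in
super-resolution is how much noise a method can tolerate while still finding the number
and the positions of such sources.

Let $X$ be $\RR$ or $\TT=\RR/\mathbb{Z}$, and let $\Mm(X)$ be the space of bounded real
Radon measures on $X$. The device is described by a smooth kernel $\varphi$ with values in
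a real separable Hilbert space $\Hh$, and it maps $m\in\Mm(X)$ to
$\Phi m=\int_X\varphi\,\dd m$. For $a,x\in\RR^N$, write
$m_{a,x}=\sum_{i=1}^N a_i\delta_{x_i}$. We fix amplitudes $a_0\in(0,\infty)^N$ and a
vector $z_0\in\RR^N$ with distinct entries. The measure to be recovered is $m_{a_0,tz_0}$,
whose spikes collide as $t\to0$. Given $y_t+w$, where $y_t=\Phi m_{a_0,tz_0}$ and
$w\in\Hh$ is a noise, the BLASSO with parameter $\lambda>0$ is the problem
\begin{equation}\label{eq-blasso}\tag{$\mathcal{P}_\lambda(y_t+w)$}
  \min_{m\in\Mm(X)} J(m),\qquad
  J(m)=\tfrac12\norm{\Phi m-y_t-w}^2+\lambda|m|(X),
\end{equation}
where $|m|(X)$ is the total variation of $m$.

\subsection{Previous Works}

\paragraph{Support recovery.}
Total variation minimization over measures was developed in~\cite{BP,CFG,dCG}, among
others. For a fixed input measure, Duval and Peyr\'e~\cite{DP} gave a condition under
which the number of spikes is preserved at low noise. As in the work of
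Fuchs~\cite{Fuchs} on the LASSO, the optimality of a candidate with the right number of
spikes is established by a dual certificate.

\paragraph{Clustered positive spikes.}
Denoyelle, Duval and Peyr\'e~\cite{DDP} identified the limit $\eta_W$ of these
certificates as $t\to0$, and obtained support recovery for noise of order $t^{2N-1}$
(Theorem~\ref{thm-main} below). Their hypothesis on $\eta_W$ is verified for several
kernels in~\cite{DDP,DDPS,Duval}, and Poon and Peyr\'e~\cite{PP} treat a pair of spikes in
higher dimension. We know of no proof of Theorem~\ref{thm-main} by a route other than that
of~\cite{DDP}.

That proof solves the first order conditions for the amplitudes and positions, and the
Jacobian of this system degenerates as $t\to0$. Inverting it takes expansions of
pseudo-inverses, two cancellation estimates for projectors that move with the spikes, and
the asymptotics of the second derivatives of a precertificate. The implicit function is
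then continued to a maximal star-shaped domain, whose size is bounded from below.

\paragraph{Moment coordinates.}
Using $2N$ moments to describe $N$ spikes goes back to Prony. Akinshin, Goldman and
Yomdin~\cite{AGY} apply the inverse function theorem to the moment map of a rescaled
cluster in order to describe worst-case errors, and they relate moments to Fourier data by
a Taylor expansion; see also~\cite{BGY}. The coordinates that we use are theirs. In a
different problem, Fan, Sun, Wang and Wu~\cite{FSWW} show that an ill-conditioned negative
log-likelihood becomes locally strongly convex when it is reparametrized by invariant
polynomials.

\subsection{Contributions}

\paragraph{Main result.}
We prove the main theorem of~\cite{DDP} in full, by writing the BLASSO energy in moment
coordinates. The statement, the function $\eta_W$ and the plan of comparing the
certificate of a candidate with $\eta_W$ all come from~\cite{DDP}. That paper also factors
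a Hermite interpolation matrix out of the linearized measurements. Our starting point is
that this matrix is, up to a diagonal factor, the Jacobian of the moment map. It can
therefore be removed by a nonlinear change of variables, before anything is
differentiated. The resulting problem is well conditioned uniformly in $t$, and none of
the estimates listed above is needed, nor is the continuation argument. We use only
elementary calculus and the inverse and implicit function theorems.

\paragraph{Roadmap.}
Section~\ref{sec-main} states the theorem and deduces it from three propositions.
Section~\ref{sec-prelim} introduces the coordinates, and Sections~\ref{sec-candidate}
and~\ref{sec-conv} use them to prove two of the propositions. The remaining one is an
application of Rolle's theorem, given in Appendix~\ref{sec-app}.

\subsection{Notations}

\paragraph{Kernels.}
As in~\cite{DDP}, $\varphi\in\mathrm{KER}^{(k)}$ means that $\varphi\in C^k(X,\Hh)$, that
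$\varphi,\varphi',\dots,\varphi^{(k)}$ are bounded and, if $X=\RR$, that
$\langle\varphi(x),p\rangle\to0$ as $|x|\to\infty$ for each $p\in\Hh$. Functions on $\TT$
are regarded as $1$-periodic functions on $\RR$.

\paragraph{Operators.}
For $p\in\Hh$ we set $(\Phi^*p)(x)=\langle\varphi(x),p\rangle$. Vectors $\xi\in\RR^{2N}$
are indexed from $0$ to $2N-1$, and $e_0=(1,0,\dots,0)$. We define
\[
  \Psi:\RR^{2N}\to\Hh,\qquad \Psi\xi=\sum_{k=0}^{2N-1}\xi_k\,\varphi^{(k)}(0).
\]

\paragraph{Norms and constants.}
The Euclidean and maximum norms are written $|\cdot|$ and $|\cdot|_\infty$. The space
$\RR\times\Hh$ carries the norm $\norm{(\lambda,w)}=\max(|\lambda|,\norm{w})$, with open
balls $B(0,s)$. By $O(s)$ we mean a quantity of norm at most $Ks$, where $K$ depends only
on $\varphi$, $a_0$ and $z_0$. In particular, $K$ never depends on $t$, $\lambda$ or $w$.

\section{Support Recovery for Clustered Spikes}\label{sec-main}

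\subsection{The Limit Precertificate}

Suppose that $\Psi$ is injective, and let
\[
  p_W=\Psi(\Psi^*\Psi)^{-1}e_0,\qquad \eta_W=\Phi^*p_W .
\]
Thus $p_W$ is the solution of least norm of $\Psi^*p=e_0$. This equation says that
$\eta_W(0)=1$ and $\eta_W^{(k)}(0)=0$ for $1\le k\le 2N-1$.

\begin{defn}[\cite{DDP}]
Let $\varphi\in\mathrm{KER}^{(2N)}$. The precertificate $\eta_W$ is
\emph{$(2N-1)$-non-degenerate} when $\Psi$ is injective, $\eta_W^{(2N)}(0)\ne0$, and
$|\eta_W|<1$ on $X\setminus\{0\}$.
\end{defn}

The last two conditions are used only through the following variant
of~\cite[Theorem~1]{DDP}, which is proved in Appendix~\ref{sec-app}.

\begin{prop}\label{prop-rolle}
If $\eta_W$ is $(2N-1)$-non-degenerate, there are $\varepsilon>0$ and
$\delta\in(0,\frac12)$ with the following property. If $\norm{p-p_W}\le\varepsilon$, and
if $\eta=\Phi^*p$ satisfies $\eta(x_i)=1$ and $\eta'(x_i)=0$ at $N$ distinct points
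$x_i\in[-\delta,\delta]$, then $|\eta|<1$ on $X\setminus\{x_1,\dots,x_N\}$.
\end{prop}

\subsection{Main Theorem}

\begin{thm}[{\cite[Theorem~2]{DDP}}]\label{thm-main}
Let $\varphi\in\mathrm{KER}^{(2N+1)}$ be such that $\eta_W$ is $(2N-1)$-non-degenerate.
There are positive constants $t_1,C,C_R,M$, depending only on $\varphi,a_0,z_0$, and for
each $t\in(0,t_1)$ a map
\[
  g_t^*:B(0,C_Rt^{2N-1})\subset\RR\times\Hh\longrightarrow\RR^N\times\RR^N
\]
of class $C^{2N}$, such that the following holds. If $(\lambda,w)\in B(0,C_Rt^{2N-1})$,
$\lambda>0$ and $\norm{w}\le C\lambda$, then
\begin{itemize}
\item the solution of~\eqref{eq-blasso} exists and is unique;
\item it has exactly $N$ spikes and equals $m_{a,tz}$, where $(a,z)=g_t^*(\lambda,w)$;
\item its parameters satisfy
\[
  |(a,z)-(a_0,z_0)|_\infty\le M\,\frac{\lambda+\norm{w}}{t^{2N-1}}.
\]
\end{itemize}
\end{thm}

The hypotheses of the theorem are in force until the end of Section~\ref{sec-conv}. The
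proof has three steps.

\paragraph{Step 1 (Section~\ref{sec-prelim}).}
We parametrize $(a,z)$ by the rescaled moments of $m_{a,tz}-m_{a_0,tz_0}$. In these
coordinates the measurements are given by the linear map $\Psi$, up to $O(t)$ in $C^2$
norm (Lemma~\ref{lem-chart}).

\paragraph{Step 2 (Section~\ref{sec-candidate}).}
For positive amplitudes, $J(m_{a,tz})$ is equal to
\begin{equation}\label{eq-F}
  F(a,z)=\frac12\Big\|\sum_i a_i\varphi(tz_i)-y_t-w\Big\|^2+\lambda\sum_i a_i .
\end{equation}
In the new coordinates this function is strongly convex on a fixed ball. Its minimizer
defines $g_t^*(\lambda,w)$ (Proposition~\ref{prop-candidate}).

\paragraph{Step 3 (Section~\ref{sec-conv}).}
The normalized residual of this candidate,
\begin{equation}\label{eq-p}
  p_{\lambda,t}=\frac1\lambda\big(y_t+w-\Phi m_{a,tz}\big),
  \qquad (a,z)=g_t^*(\lambda,w),
\end{equation}
lies within $\norm{w}/\lambda+O(t)$ of $p_W$ (Proposition~\ref{prop-conv}).

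\paragraph{Combining the steps.}
The theorem follows from Propositions~\ref{prop-rolle}, \ref{prop-candidate}
and~\ref{prop-conv} by the usual certificate argument.

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Take $t_0$, $C_R$ and $g_t^*$ from Proposition~\ref{prop-candidate}, whose part~(c) is the
required error bound. Take $\varepsilon$ and $\delta$ from Proposition~\ref{prop-rolle},
and let $C=\min(1,\varepsilon/2)$. For $(\lambda,w)$ as in the theorem, put
$(a,z)=g_t^*(\lambda,w)$, $m=m_{a,tz}$ and $\eta=\Phi^*p_{\lambda,t}$. By
Proposition~\ref{prop-candidate}(a), $m$ has exactly $N$ spikes, all positive.

By Proposition~\ref{prop-candidate}(b), the derivatives
\[
  \partial_{a_i}F=\lambda\big(1-\eta(tz_i)\big),\qquad
  \partial_{z_i}F=-\lambda ta_i\,\eta'(tz_i)
\]
vanish, so $\eta(tz_i)=1$ and $\eta'(tz_i)=0$. Propositions~\ref{prop-candidate}(c)
and~\ref{prop-conv} give $tz=O(t)$ and $\norm{p_{\lambda,t}-p_W}\le\varepsilon/2+O(t)$.
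Hence there is $t_1\in(0,t_0]$, depending only on $\varphi,a_0,z_0$, such that
Proposition~\ref{prop-rolle} applies when $t<t_1$. It shows that $|\eta|<1$ outside
$\{tz_1,\dots,tz_N\}$.

Let $\mu\in\Mm(X)$. Expanding the square in $J(\mu)$ around $\Phi m$ and using
$\int\eta\,\dd m=|m|(X)$, we get
\begin{align*}
  J(\mu)-J(m)
  &=\tfrac12\norm{\Phi(\mu-m)}^2+\lambda\Big(|\mu|(X)-\int_X\eta\,\dd\mu\Big)\\
  &\ge\tfrac12\norm{\Phi(\mu-m)}^2+\lambda\int_X(1-|\eta|)\,\dd|\mu| .
\end{align*}
Both terms are nonnegative, so $m$ is a solution. If $\mu$ is also a solution, both terms
vanish, that is, $\Phi\mu=\Phi m$ and $\mu$ is carried by $\{tz_1,\dots,tz_N\}$. The
vectors $\varphi(tz_i)$ are linearly independent by Proposition~\ref{prop-candidate}(a),
so $\mu=m$.
\end{proof}

\section{Preliminaries on Moment Coordinates}\label{sec-prelim}

All the powers of $t$ in the proof are accounted for in the following lemma. We write
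$u_0=(a_0,z_0)$.

\begin{lem}\label{lem-chart}
There is a ball $D=\{\xi\in\RR^{2N}:|\xi|<r\}$, with $r>0$ depending only on $u_0$, and for
each $t\in(0,1]$ there is a $C^\infty$ diffeomorphism $U_t$ from $D$ onto an open subset
of $(0,\infty)^N\times\RR^N$, such that $U_t(\xi)=u_0+O(|\xi|)$ and, for $(a,z)=U_t(\xi)$,
\begin{equation}\label{eq-chart}
  \sum_i a_i=\sum_i a_{0,i}+t^{2N-1}\xi_0,\qquad
  \Phi m_{a,tz}=y_t+t^{2N-1}\big(\Psi\xi+R_t(\xi)\big).
\end{equation}
Here $R_t\in C^{2N+1}(D,\Hh)$ satisfies, uniformly on $D$,
\begin{equation}\label{eq-R}
  R_t(\xi)=O(t|\xi|),\qquad \dd R_t(\xi)=O(t),\qquad \dd^2R_t(\xi)=O(t).
\end{equation}
\end{lem}

\begin{proof}
Consider the moment map
\[
  P(a,z)=\Big(\sum_i a_i\frac{z_i^k}{k!}\Big)_{0\le k\le 2N-1}.
\]
Its differential at $u_0$ is invertible. Indeed, let $c$ be orthogonal to the range of
$\dd P(u_0)$, and let $q(s)=\sum_k c_ks^k/k!$. Then $u_0$ is a critical point of
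$\langle c,P(a,z)\rangle=\sum_i a_iq(z_i)$. As $a_{0,i}\neq 0$, the polynomial $q$ vanishes
together with its derivative at the $N$ points $z_{0,i}$. Its degree is less than $2N$, so
$c=0$.

The inverse function theorem gives a ball $D$ centered at $0$ and a $C^\infty$
diffeomorphism $U$ from $D$ onto a neighborhood of $u_0$, with $U(0)=u_0$ and
$P(U(\xi))=P(u_0)+\xi$. After shrinking $D$, the amplitudes of $U$ are positive and $U$,
$\dd U$, $\dd^2U$ are bounded. Set
\[
  U_t(\xi)=U\big(t^{2N-1}\xi_0,\;t^{2N-2}\xi_1,\;\dots,\;t\,\xi_{2N-2},\;\xi_{2N-1}\big).
\]
The inner linear map is invertible and has norm $1$. So $U_t$ is a diffeomorphism onto its
image, $U_t$, $\dd U_t$ and $\dd^2U_t$ are $O(1)$ on $D$, and $U_t(\xi)=u_0+O(|\xi|)$. The
$k$-th component of $P$ is homogeneous of degree $k$ in $z$, hence
\begin{equation}\label{eq-moments}
  P(a,tz)=P(a_0,tz_0)+t^{2N-1}\xi\qquad\text{for }(a,z)=U_t(\xi).
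\end{equation}
The component $k=0$ is the first identity in~\eqref{eq-chart}.

Now let $\rho(x)=\varphi(x)-\sum_{k<2N}\varphi^{(k)}(0)\,x^k/k!$ for $x\in\RR$, so that
\[
  \Phi m_{a,tz}=\Psi P(a,tz)+t^{2N-1}Q_t(a,z),\qquad
  Q_t(a,z)=t^{1-2N}\sum_i a_i\,\rho(tz_i).
\]
By~\eqref{eq-moments}, the second identity in~\eqref{eq-chart} holds with the $C^{2N+1}$
map $R_t=Q_t\circ U_t-Q_t(u_0)$. For $j=0,1,2$, Taylor's inequality gives
$\rho^{(j)}(x)=O(|x|^{2N-j})$, and therefore
\[
  \frac{\dd^j}{\dd s^j}\big[t^{1-2N}\rho(ts)\big]
  =t^{1-2N+j}\rho^{(j)}(ts)=O(t\,|s|^{2N-j}).
\]
Thus $Q_t$, $\dd Q_t$ and $\dd^2Q_t$ are $O(t)$ on the bounded set $U(D)\supset U_t(D)$.
The chain rule gives the last two bounds in~\eqref{eq-R}, and the first one follows
because $R_t(0)=0$.
\end{proof}

\section{Constructing the Candidate}\label{sec-candidate}

In this section $\lambda$ may have either sign, and $F$ is defined by~\eqref{eq-F}.

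\begin{prop}\label{prop-candidate}
There are $t_0,C_R\in(0,1]$, depending only on $\varphi,a_0,z_0$, and for each
$t\in(0,t_0)$ a $C^{2N}$ map $g_t^*$ on $B(0,C_Rt^{2N-1})$, such that
$(a,z)=g_t^*(\lambda,w)$ has the following properties:
\begin{itemize}
\item[(a)] the $a_i$ are positive and the $\varphi(tz_i)$ are linearly independent (so
the $tz_i$ are distinct in $X$);
\item[(b)] $(a,z)$ is a critical point of $F$;
\item[(c)] $(a,z)=u_0+O\big(\norm{(\lambda,w)}/t^{2N-1}\big)$.
\end{itemize}
\end{prop}

\begin{proof}
Write $(\lambda,w)=t^{2N-1}v$ with $v=(\ell,\omega)$, and assume $\norm{v}<1$.
By~\eqref{eq-chart},
\begin{equation}\label{eq-E}
  F(U_t(\xi))=\lambda\sum_i a_{0,i}+t^{4N-2}E(\xi),\qquad
  E(\xi)=\tfrac12\norm{\Psi\xi+R_t(\xi)-\omega}^2+\ell\,\xi_0 .
\end{equation}
Differentiating and using~\eqref{eq-R}, we find on $D$
\begin{align}
  \nabla E(\xi)&=(\Psi+\dd R_t(\xi))^*\big(\Psi\xi+R_t(\xi)-\omega\big)+\ell e_0,
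  \label{eq-grad}\\
  \nabla^2E(\xi)&=\Psi^*\Psi+O(t).\notag
\end{align}
Since $\Psi$ is injective, we can fix $t_0\in(0,1]$ and $\sigma>0$ such that, for $t<t_0$,
the map $\Psi+\dd R_t(\xi)$ is injective and $\nabla^2E(\xi)\succeq\sigma\,\mathrm{Id}$ for
all $\xi\in D$. Moreover, \eqref{eq-grad} gives $|\nabla E(0)|\le K\norm{v}$ for some
constant $K>0$. Consequently
\begin{equation}\label{eq-coercive}
  \langle\nabla E(\xi),\xi\rangle\ge|\xi|\,\big(\sigma|\xi|-K\norm{v}\big)
  \qquad(\xi\in D).
\end{equation}

Let $C_R=\min(1,\sigma r/(2K))$ and $\norm{v}<C_R$. The right-hand side
of~\eqref{eq-coercive} is positive when $|\xi|=r/2$, so the minimum of $E$ over
$\{|\xi|\le r/2\}$ is attained at an interior point $\xi_t(v)$. By strict convexity this
is the only critical point of $E$ in $D$, and by~\eqref{eq-coercive}
\begin{equation}\label{eq-xi}
  |\xi_t(v)|\le K\norm{v}/\sigma .
\end{equation}
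The gradient~\eqref{eq-grad} is a $C^{2N}$ function of $(\xi,v)$ whose differential in
$\xi$ is invertible. Near each $v\in B(0,C_R)$, the implicit function theorem thus gives a
$C^{2N}$ branch of critical points in $D$, which coincides with $\xi_t$ by uniqueness. So
$\xi_t$ is $C^{2N}$ on $B(0,C_R)$, and we define
\[
  g_t^*(\lambda,w)=U_t(\xi_t(v)).
\]

Property~(b) follows from~\eqref{eq-E}, because $\dd U_t$ is invertible. Property~(c)
follows from~\eqref{eq-xi} and Lemma~\ref{lem-chart}, which also gives $a_i>0$. Finally,
by~\eqref{eq-chart} the differential of $(a,z)\mapsto\Phi m_{a,tz}$ is
$t^{2N-1}(\Psi+\dd R_t)(\dd U_t)^{-1}$, which is injective. Its first $N$ columns are the
vectors $\varphi(tz_i)$, and this proves~(a).
\end{proof}

\section{Convergence of $p_{\lambda,t}$ to $p_W$}\label{sec-conv}

\begin{prop}\label{prop-conv}
Let $t\in(0,t_0)$ and $(\lambda,w)\in B(0,C_Rt^{2N-1})$, with $\lambda>0$ and
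$\norm{w}\le\lambda$. Then the vector~\eqref{eq-p} satisfies
$\norm{p_{\lambda,t}-p_W}\le\norm{w}/\lambda+O(t)$.
\end{prop}

\begin{proof}
We keep the notation of the previous proof, and write $p=p_{\lambda,t}$ and
$\xi=\xi_t(v)$. Here $\norm{v}=\ell$, so $\xi/\ell=O(1)$ by~\eqref{eq-xi}.
By~\eqref{eq-chart} and~\eqref{eq-R},
\[
  p=\frac{\omega-\Psi\xi-R_t(\xi)}{\ell}=\frac{w}{\lambda}-\Psi\frac{\xi}{\ell}+O(t).
\]
Hence $p=O(1)$ and $\Pi p=\Pi w/\lambda+O(t)$, where $\Pi$ is the orthogonal projector
onto $(\operatorname{Im}\Psi)^\perp$. By~\eqref{eq-grad}, the equation $\nabla E(\xi)=0$
reads $(\Psi+\dd R_t(\xi))^*p=e_0$, so $\Psi^*p=e_0+O(t)$. We conclude that
\[
  p=\Psi(\Psi^*\Psi)^{-1}\Psi^*p+\Pi p=p_W+\Pi\frac{w}{\lambda}+O(t).\qedhere
\]
\end{proof}

\section{Conclusion}

In the regime of Theorem~\ref{thm-main}, the BLASSO is a small perturbation of a well
conditioned quadratic problem for the first $2N$ moments. By~\eqref{eq-moments}
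and~\eqref{eq-xi}, it recovers these moments with an error $O(\lambda+\norm{w})$,
uniformly in $t$. The factor $t^{-(2N-1)}$ appears only when moments are converted into
amplitudes and positions, and its exponent is the degree of the highest moment needed to
determine $N$ spikes.

\appendix
\section{Proof of Proposition~\ref{prop-rolle}}\label{sec-app}

The function $\eta_W-1$ is nonpositive and vanishes to order exactly $2N$ at $0$, so
$\eta_W^{(2N)}(0)<0$. Hence there is an interval $I=[-\delta,\delta]$, with
$0<\delta<\frac12$, such that $\eta=\eta_W$ satisfies
\begin{equation}\label{eq-open}
  \min_I\eta>0,\qquad \max_I\eta^{(2N)}<0,\qquad \sup_{X\setminus I}|\eta|<1 .
\end{equation}
The last inequality holds because $|\eta_W|$ is continuous, is less than $1$ on the closed
set $X\setminus(-\delta,\delta)$, and vanishes at infinity if $X=\RR$. Since $\varphi$ and
$\varphi^{(2N)}$ are bounded, there is $\varepsilon>0$ such that~\eqref{eq-open} holds for
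every $\eta=\Phi^*p$ with $\norm{p-p_W}\le\varepsilon$.

Let $\eta$ and $x_1,\dots,x_N$ be as in the statement. In view of~\eqref{eq-open}, it
suffices to show that $\eta(x)<1$ for $x\in I\setminus\{x_1,\dots,x_N\}$. We use the
classical argument for the remainder in Hermite interpolation. Choose $c\in\RR$ so that
\[
  h(s)=\eta(s)-1-c\prod_{i=1}^N(s-x_i)^2
\]
vanishes at $s=x$. Then $h$ vanishes at the $N+1$ points $x,x_1,\dots,x_N$. By Rolle's
theorem, $h'$ has a zero in each of the $N$ open gaps between them, and it also vanishes
at each $x_i$. So $h'$ has at least $2N$ distinct zeros in $I$, and repeated use of Rolle's
theorem gives $\zeta\in I$ with $h^{(2N)}(\zeta)=0$. Therefore
$c=\eta^{(2N)}(\zeta)/(2N)!<0$, and $\eta(x)=1+c\prod_i(x-x_i)^2<1$. \qed

\end{document}
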